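\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\load}{\operatorname{load}}
\newcommand{\rtree}{\rho_{\mathrm{tree}}}
\newcommand{\rring}{\rho_{\mathrm{ring}}}
\newcommand{\rpeer}{\rho_{\mathrm{peer}}}

\title{Sparse Allreduce: The Worst-Case Bandwidth Price\\ of Few Trees, Rings, and Peers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bandwidth-optimal allreduce algorithms spread their input over many communication trees, whereas implementations can maintain only a limited number of trees, rings, and connections. We determine the asymptotic cost of this limitation in the worst case over all networks with $p$ computing nodes. The model has symmetric link capacities, forwarding switches, divisible uncoded data, and unrestricted multipath routing.

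Fix $0<\delta<1$ such that $1/\delta$ is not an integer. With $p^\delta$ logical trees, or with $p^\delta$ peers per node, the worst-case loss in bandwidth tends to exactly $\lceil1/\delta\rceil$ as $p\to\infty$. With $p^\delta$ rings, it tends to this number rounded up to an even integer. Each jump between consecutive values is located within a polylogarithmic factor.

The upper bound for trees also controls latency. For $1\le k\le\log p$ and $0<\varepsilon<1$, every tree schedule of depth $h$ can be replaced by one with $p^{1/k}(\varepsilon^{-1}\log p)^{O(1)}$ trees, $O(\varepsilon^{-1}h\log p)$ rounds, and at most $(1+\varepsilon)k$ times the bandwidth cost. The topology need not have any automorphisms.
\end{abstract}

\section{Introduction}\label{sec:intro}
Allreduce combines vectors held by $p$ computing nodes and delivers the result to all of them. For the long vectors of distributed training, its running time depends mainly on how much traffic it generates and how evenly that traffic is spread over the network.

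The standard way to spread the traffic is to divide the vector into chunks and reduce different chunks along different trees. SP-allreduce, introduced by Cherniavskii, Kupavskii, Mironov, and Moiseev~\cite{sp}, takes the images of one base tree under a group of network automorphisms. On an equal-sided $d$-dimensional torus, its $2dp$ trees balance every link in every round, and the argument applies whenever the group is transitive on directed links. On general networks, tree packing plays the same role~\cite{blink,forestcoll,dualcoll,yang}. In both approaches the number of trees grows with the system.

Each tree needs buffers and scheduling state, and each pair of communicating nodes needs a connection. It is therefore natural to ask how many trees are really necessary. The model of~\cite{sp} makes this question precise, because it separates the \emph{logical} tree from the physical routes of its edges. A few logical trees can still occupy the whole network if their traffic is spread over many routes. The difficulty is that the additional routes are longer. On a complete graph, for instance, a schedule with $o(p)$ trees must either leave most links idle or send most of its data over at least two links.

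We determine the worst case of this trade-off. Apart from narrow transition windows, $m$ trees cost a factor of $\lceil\log p/\log m\rceil$, up to $1+o(1)$, provided $m$ exceeds every fixed power of $\log p$.

The factor is about half of what the usual detour argument suggests. In a graph with $p^{1+1/k}$ edges, a detour between the two ends of an edge can be expected to take about $2k$ hops, as in the theory of spanners~\cite{althofer}. A reduction, however, does not need to preserve the receiver of a message. We redirect each sender to a different node, which it can reach along many routes of only $k$ hops. A count of closed walks shows that many senders can share such a receiver, so few expensive messages remain.

\subsection{Our Contributions}
All results use the model of Section~\ref{sec:model}: capacities are symmetric, switches only forward, data are divisible and uncoded, and a logical edge may use many routes. Logarithms are to base two. Let $0<\varepsilon<1$, let $1\le k\le\log p$ be an integer, and let $L=(\varepsilon^{-1}\log p)^{c}$ for a sufficiently large absolute constant $c$.
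\begin{enumerate}
\item On every network, $Lp^{1/k}$ trees suffice to come within a factor $(1+\varepsilon)k$ of the optimal bandwidth cost. Starting from a tree schedule of depth $h$, the construction loses at most this factor and uses $O(\varepsilon^{-1}h\log p)$ rounds. For even $k$, the bandwidth guarantee also holds with $Lp^{1/k}$ rings (Theorem~\ref{thm:trees}).
\item The factor $(1+\varepsilon)k$ is also attainable when every node communicates with at most $Lp^{1/k}$ peers (Theorem~\ref{thm:peers}).
\item These factors are optimal. With at most $p^{1/k}/L$ trees, rings, or peers, some network forces the factor $(1-\varepsilon)(k+1)$. For rings and even $k$, it forces $(1-\varepsilon)(k+2)$ (Theorem~\ref{thm:lower}).
\end{enumerate}
Together, these bounds give the following limits for a budget of $p^\delta$ (Theorem~\ref{thm:price}).
\begin{center}
\begin{tabular}{lccccc}
\hline
Range of $\delta$ & $(1/2,1)$ & $(1/3,1/2)$ & $(1/4,1/3)$ & $(1/5,1/4)$ & $\cdots$\\
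\hline
Trees & $2$ & $3$ & $4$ & $5$ & $\cdots$\\
Peers per node & $2$ & $3$ & $4$ & $5$ & $\cdots$\\
Rings & $2$ & $4$ & $4$ & $6$ & $\cdots$\\
\hline
\end{tabular}
\end{center}
The results are asymptotic. The exponent $c$ is large and has not been optimized, and we report no experiments.

\section{Model and Background}\label{sec:model}
\subsection{Schedules and their cost}
A network is a connected graph whose vertices are a set $V$ of $p\ge4$ computing nodes and possibly some switches. The two directions of a link have the same positive capacity, and parallel links are allowed. Every vertex can forward data, but only computing nodes can copy or combine it.

Each node holds $N$ bits, which may be divided into chunks in arbitrary proportions. The reduction is associative and commutative, and there is no coding across vector positions. A transmission carries a partial aggregate of one chunk from one node to another along a physical path, within one round. Two nodes are \emph{peers}, and form a \emph{connection}, if one sends a transmission to the other. Forwarding does not create a connection.

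Let $\load_i(e)$ be the number of bits on the directed link $e$ in round $i$, and let $c_e$ be its capacity. As in~\cite{sp}, a schedule with $S$ rounds takes time $\alpha S+\beta Q$. Its \emph{bandwidth cost} $Q$ and its \emph{congestion} $C$ are
\[
 Q=\sum_{i=1}^S\max_e\frac{\load_i(e)}{c_e},
 \qquad
 C=\max_e\sum_{i=1}^S\frac{\load_i(e)}{c_e}\le Q.
\]
Write $Q^*(G)$ for the infimum of $Q$ over all allreduce schedules on the network $G$. We use the classical fact that every chunk requires at least $2(p-1)$ transmissions~\cite{patarasuk}; see also~\cite[Proposition~2.1]{sp}.

\subsection{Trees, rings, and peers}
In a \emph{tree schedule}, each chunk is reduced along a rooted spanning tree on $V$, and the result returns along the reversed routes. The depth of the schedule is the largest depth of its trees. We consider three restricted classes.
\begin{itemize}
\item An \emph{$m$-tree schedule} is a tree schedule with at most $m$ distinct trees.
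\item An \emph{$m$-ring schedule} fixes $m$ Hamiltonian cycles on $V$. Each chunk is reduced along a Hamiltonian path and disseminated along a Hamiltonian path, each contained in one of these cycles. This includes running $m$ classical ring allreduces in parallel.
\item An \emph{$m$-peer schedule} is any schedule in which each node has at most $m$ peers.
\end{itemize}
The trees and cycles are logical: their edges need not be links, and different chunks may use different routes for the same edge. Each class uses at most $mp$ connections.

\begin{definition}[Bandwidth price]
The price $\rtree(p,m)$ is the supremum of $\inf Q/Q^*(G)$ over all networks $G$ with $p$ computing nodes, where the infimum ranges over $m$-tree schedules on $G$. The prices $\rring(p,m)$ and $\rpeer(p,m)$ are defined in the same way.
\end{definition}

Two known facts allow us to work with the congestion of tree schedules. Versions of the second appear in~\cite{wolfson,dualcoll,yang}.

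\begin{lemma}[Pipelining]\label{lem:pipe}
For $0<\varepsilon<1$, a tree schedule of depth $h$ and congestion $C$ can be run on the same trees in $O(h/\varepsilon)$ rounds with $Q\le(1+\varepsilon)C$.
\end{lemma}
\begin{proof}
Divide each chunk into $b=\lceil2h/\varepsilon\rceil$ equal slices. Start the $i$th slice in round $i$ and advance it by one tree level per round. There are at most $2h+b-1$ rounds, and in each of them a link carries at most a $1/b$ fraction of its total load.
\end{proof}

\begin{lemma}[Trees suffice]\label{lem:treesuffice}
For every schedule there is a tree schedule with no larger congestion.
\end{lemma}
\begin{proof}
Give each pair of nodes a weight equal to the volume they exchange, divided by $2N$. Partition $V$ into $r$ parts and regard each part as one node. The transmission bound shows that the weight between parts is at least $r-1$. By the theorem of Tutte and Nash-Williams~\cite{tutte,nashwilliams}, weights with this property dominate the edge marginals of a probability distribution on spanning trees. Divide the input according to that distribution. Route each pair in proportion to the routes it used in either direction. The new load of a directed link is at most the average of the old loads of its two directions.
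\end{proof}

\subsection{Related work}
\paragraph{Symmetric schedules.}
SP-allreduce~\cite{sp} minimizes the bandwidth cost on equal-sided tori with one tree per group element. Lu, He, Yan, and Tang~\cite{lu} determine how many chunks are needed to balance even square tori at minimum volume and with a fixed number of one-hop rounds. Their chunks have fixed routes. We count logical trees, allow multipath routing and pipelining, and consider all networks.

\paragraph{Tree packing.}
Blink~\cite{blink}, ForestColl~\cite{forestcoll}, and DualColl~\cite{dualcoll} construct schedules by packing trees. For forwarding switches, Yang~\cite{yang} gives a formula for the optimal allreduce throughput and attains it with a number of routed trees almost linear in the number of links. This number can be quadratic in $p$. We are not aware of an earlier determination of the worst-case price of a smaller budget.

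\paragraph{A single tree or ring.}
The leaf order of R\"acke's hierarchical decomposition~\cite{racke,hhr} gives one ring with polylogarithmic price. Thin spanning trees~\cite{asadpour} control cuts rather than routes. The recently announced proof of the strong thin tree conjecture~\cite{openai}, combined with the flow--cut gap~\cite{llr}, gives one tree with price $O(\log p)$. We use R\"acke's theorem only for a vanishing fraction of the traffic, so its loss does not enter the leading factor.

\paragraph{Origins of the techniques.}
Faudree and Simonovits~\cite{faudree} showed that $n$-vertex graphs with sufficiently more than $n^{1+1/k}$ edges contain two vertices joined by many disjoint paths of length $k$; Conlon~\cite{conlon} constructed dense graphs with few such paths. Lemma~\ref{lem:bridges} is a weighted flow version of the first statement. Its proof follows Janzer's method of counting closed walks~\cite{janzer}, with degree-normalized weights as in~\cite{janzersudakov,kllt}. Clustering each length class along a tour comes from light spanners~\cite{chandra}. We also use multiplicative weights~\cite{young} and Karger's sampling argument for base packings~\cite{karger}.

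\section{Sparse Allreduce: Construction of One Tree}\label{sec:construction}
\subsection{Flows over a given schedule}
Fix a tree schedule of depth $h$ and congestion $C$. Choose a tree $T$ at random, with probability equal to its share of the input. Let $y_{uv}$ be the probability that $v$ is the parent of $u$. If $y_{uv}>0$, we call $(u,v)$ an \emph{arc} with tail $u$, head $v$, and \emph{mass} $y_{uv}$. Put $x_{uv}=y_{uv}+y_{vu}$, and let $X$ be the undirected graph on $V$ whose edges are the pairs with $x_{uv}>0$, with capacities $x$. Its total capacity is $p-1$, and every cut has capacity at least one. From now until Section~\ref{sec:lower}, the letter $e$ denotes an edge of $X$.

A \emph{unit flow} between $u$ and $v$ is a finitely supported distribution on $u$--$v$ walks in $X$. We identify it with its load vector $f$, where $f(e)$ is the expected number of traversals of $e$. A \emph{routed tree} is a spanning tree on $V$, not necessarily contained in $X$, with a unit flow for each edge. Its load is the sum of these flows. Inequalities between vectors are coordinatewise.

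\begin{lemma}[Return to the network]\label{lem:transfer}
If a distribution on routed trees has expected load at most $\kappa x$, then there is a tree schedule on these trees with congestion at most $\kappa C$.
\end{lemma}
\begin{proof}
In the given schedule, $u$ sends exactly $Nx_{uv}$ bits to $v$, and $v$ sends the same amount along the reversed routes. Replace each traversal of $uv$ in a walk by a physical route drawn from this traffic. Divide the input among the new trees and routes in the resulting proportions, and disseminate along the reversed routes. The traffic on each old route grows by a factor of at most $\kappa$. Deleting cycles from the concatenated routes only decreases loads.
\end{proof}

A vector $\ell\ge0$ of edge lengths is \emph{normalized} if $\sum_ex_e\ell_e=1$. The length of a load $f$ is $\ell(f)=\sum_ef(e)\ell_e$. For every normalized $\ell$, we will construct one routed tree of length about $k$ and load at most about $p^{1/k}x$. Section~\ref{sec:upper} combines such trees into a schedule.

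\subsection{Auxiliary routes and bridges}
We use the following form of the hierarchical decomposition theorem.

\begin{theorem}[R\"acke~\cite{racke}; see also~\cite{hhr}]\label{thm:racke}
There are a rooted tree $R$ with leaf set $V$, unit flows $g_{uv}$ in $X$, and a number $\Lambda=(\log p)^{O(1)}$ with the following property. For an edge $z$ of $R$, let $x(z)$ be the total capacity of the pairs separated by $z$. If $d\ge0$ is a demand on pairs, and the total demand separated by each $z$ is at most $b\,x(z)$, then $\sum d_{uv}g_{uv}\le b\Lambda x$.
\end{theorem}

We may assume that every $z$ separates some pair of leaves, so that $x(z)\ge1$. Order $V$ by a depth-first traversal of $R$. The leaves below any edge then form an interval.

\begin{lemma}[Shortcuts]\label{lem:shortcuts}
For every set $F$ of pairs there is a set $F'$ of pairs with the following properties. The ends of each pair in $F$ are joined by a path of at most $2\lceil\log p\rceil$ pairs of $F'$. Each edge of $R$ separates at most $2\lceil\log p\rceil$ pairs of $F'$, and it separates none unless it separates a pair of $F$.
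\end{lemma}
\begin{proof}
Take the union of the paths in $R$ joining the pairs of $F$. In each component, list the nodes of $V$ in order as $u_0,u_1,\ldots$. For $j>0$, join $u_j$ to $u_{j-2^i}$, where $2^i$ is the lowest binary digit of $j$. Every $u_j$ reaches $u_0$ in at most $\lceil\log p\rceil$ steps. The path in $R$ of each new pair stays in its component. For a fixed $i$, the pairs of a component span disjoint intervals, so an edge of $R$ separates at most two of them.
\end{proof}

The main traffic will use the next lemma, which is proved in Appendix~\ref{app:bridges}. Let $W$ be a nonempty bipartite graph on $n$ vertices, with sides $A$ and $A'$. Suppose that its edge weights satisfy $0<w_{ab}\le\mu$ and its weighted degrees satisfy $d_a\ge\sigma>0$. Define
\[
 M(a,b)=\frac{w_{ab}}{\sqrt{d_ad_b}},
 \qquad
 \gamma_j=\frac{\tr M^{2j-2}}{\tr M^{2j}}\quad(j\ge1).
\]
A \emph{$(j,\gamma)$-bridge} between two vertices is a distribution on $j$-edge walks between them that uses each edge $ab$ at most $64j^2\gamma w_{ab}/\sigma$ times in expectation.

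\begin{lemma}[Bridges]\label{lem:bridges}
Let $j,s\ge1$ be integers, and suppose that $\gamma\ge\gamma_j$ and $40s\mu\gamma\le\sigma$.
\begin{enumerate}
\item[(a)] Some vertex has $(j,\gamma)$-bridges to $s$ distinct vertices of $A$.
\item[(b)] If $j$ is even, there is a closed sequence of at most $s+2\log n+1$ such bridges whose ends lie in $A$ and include at least $s$ distinct vertices.
\end{enumerate}
Independently of the assumptions on $j,s,\gamma$, the following holds.
\begin{enumerate}
\item[(c)] For $k\ge1$, we have $1\le\gamma_k\le n^{1/k}$. For $k\ge3$, also $\gamma_{k-1}^{k-1}\gamma_k\le2|A'|$.
\end{enumerate}
\end{lemma}

\subsection{The construction}\label{sec:steps}
Fix $0<\varepsilon<1$ and an integer $1\le k\le\log p$. Let $K$ be the least integer with $K\ge\max\{\Lambda,\,1+\log p,\,c_0/\varepsilon\}$, where $c_0$ is a sufficiently large absolute constant. Put
\begin{equation}\label{eq:parameters}
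 P=4p^{1/k},\qquad s=K^9,\qquad \sigma=K^{-19},\qquad \mu=\frac{\sigma}{40sP}.
\end{equation}
All constants hidden by $O(\cdot)$ are absolute. Fix a normalized $\ell$. The construction has a \emph{tree version} and, for even $k$, a \emph{path version}.

\begin{description}
\item[Step 1 (A tree metric).]
Maximize $\sum d_{uv}\ell(g_{uv})$ over demands $d\ge0$ such that each $z$ separates demand at most $x(z)$. By Theorem~\ref{thm:racke}, the maximum is at most $\Lambda$. Linear programming duality gives lengths $\lambda_z\ge0$ on $R$ with $\sum_z x(z)\lambda_z\le\Lambda$, whose path distance $D$ satisfies $D(u,v)\ge\ell(g_{uv})$. Consequently,
\begin{equation}\label{eq:metric}
 \sum_z\lambda_z\le\sum_zx(z)\lambda_z=\sum_ex_eD(e)\le K.
\end{equation}
The \emph{backbone} is the path through $V$ in leaf order, with edge lengths $D$. Its length is at most $2K$.

\item[Step 2 (Classes and blocks).]
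For each arc $a$, obtain $t(a)$ by rounding $\ell(a)+D(a)/K^2+1/(Kp)$ up to an integer power of $1+1/K$. Then
\begin{equation}\label{eq:sizes}
 \sum_ay_at(a)\le1+O(1/K),\qquad D(a)\le K^2t(a).
\end{equation}
Call $a$ \emph{long} if $t(a)>K^3$. The other arcs fall into $O(K^2)$ \emph{classes} according to the value $t$ of $t(a)$.

Scan the arcs of class $t$ in the order of their tails and divide them into \emph{tail blocks}. Start a new block whenever the current block has mass at least one, or the next tail is more than $t/K^2$ along the backbone from the block's first tail. The \emph{span} of a block $I$ is the interval from its first to its last tail, and its representative $v_I$ is its first tail. Divide the same arcs into \emph{head blocks} by applying this procedure to their heads.

Each block has mass at most two. Blocks closed because of distance account for edge-disjoint stretches of the backbone. The class has mass at most $\min\{p-1,O(1/t)\}$. Hence its total number $n_t$ of blocks satisfies
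\begin{equation}\label{eq:blocks}
 n_t\le4p,\qquad t\,n_t=O(K^3).
\end{equation}

\item[Step 3 (Bundles).]
The arcs common to a tail block $I$ and a head block $J$ form a \emph{bundle} of mass $w_{IJ}$. The nonempty bundles are the edges of a weighted bipartite graph on the blocks. Call a bundle \emph{heavy} if $w_{IJ}\ge\mu$ and \emph{light} otherwise, and apply the same words to its arcs.

Define a unit flow $\varphi_{IJ}$ between $v_I$ and $v_J$ as follows. Choose an arc $(u,v)$ of the bundle with probability $y_{uv}/w_{IJ}$, follow $g_{v_Iu}$, traverse $uv$, and follow $g_{vv_J}$. Here $g_{uu}$ is the empty flow. By Steps 1 and 2,
\begin{equation}\label{eq:bundle}
 \ell(\varphi_{IJ})\le(1+2/K^2)\,t.
\end{equation}

\item[Step 4 (Groups).]
Draw the random tree $T$. \emph{Mark} each tail block that contains a light arc of $T$. In each class, declare all light bundles at marked blocks \emph{active}, and repeat the following operations.
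\begin{enumerate}
\item[(i)] While a block has positive active mass less than $\sigma$, \emph{discard} its active bundles. Stop if no active bundle remains.
\item[(ii)] Apply Lemma~\ref{lem:bridges} to the graph of active bundles, with the tail blocks as $A$, $j=k$, and $\gamma=P$. Use part (a) in the tree version and part (b) in the path version, and record the bridges. The $s$ tail blocks in (a), or all the ends in (b), form a \emph{group}. \emph{Retire} the active bundles at its members.
\item[(iii)] Discard each active bundle whose total expected use by recorded bridges exceeds $k/\sigma$ times its mass.
\end{enumerate}
Discarded and retired bundles are no longer active. The lemma applies by its part (c) and Equations~\eqref{eq:parameters} and~\eqref{eq:blocks}. Groups are disjoint and consist of marked blocks. A marked block that belongs to no group is \emph{left over}.

\item[Step 5 (Auxiliary pairs).]
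For each group and each leftover block, consider the light arcs of $T$ that it contains. Choose one whose head is nearest to the root of $T$ as its \emph{exit arc}. Let $F$ consist of the exit arcs, the long arcs of $T$, and the pairs $\{u,v_I\}$ and $\{v,v_J\}$ for every arc $(u,v)$ of $T$ that lies in a bundle $IJ$. Obtain $F'$ from Lemma~\ref{lem:shortcuts}.

\item[Step 6 (The routed tree).]
Form a multigraph $\Gamma$ on $V$ with three kinds of edges. Each heavy bundle $IJ$ containing an arc of $T$ gives an edge $v_Iv_J$ with flow $\varphi_{IJ}$. Each recorded bridge gives an edge between the representatives of its ends, whose flow replaces every bundle on the walk by the corresponding $\varphi$. Each pair $uv\in F'$ gives an edge with flow $g_{uv}$.

In the tree version, take a breadth-first search tree of $\Gamma$ from the root of $T$. In the path version, double the edges of the first and third kinds. The bridges form closed sequences, so all degrees are now even. List the nodes in order of first appearance on an Euler tour, and route consecutive pairs along the tour.
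\end{description}

\subsection{Length and load}
\begin{proposition}[One routed tree]\label{prop:one}
For every normalized $\ell$, there is a routed tree of depth at most $10h\lceil\log p\rceil$ whose load $f$ satisfies
\[
 \ell(f)\le k\,(1+O(1/K)),\qquad f\le O(K^{33}P)\,x.
\]
If $k$ is even, there is also a routed Hamiltonian path satisfying these two inequalities.
\end{proposition}
\begin{proof}
\emph{Connectivity and depth.}
Let $(u,v)$ be an arc of $T$. We connect $u$ to a node of smaller depth in $T$, using pairs of $F$ and edges of the first two kinds. A long arc is itself in $F$. For an arc in a heavy bundle $IJ$, use $u,v_I,v_J,v$. For a light arc with tail block $I$, let $(u',v')$ be the corresponding exit arc, with tail block $I'$. Go from $u$ to $v_I$, along the bridges of the group to $v_{I'}$, and then to $u'$ and $v'$. If $I$ is left over, then $I'=I$. The depth of $v'$ is at most that of $v$.

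Lemma~\ref{lem:shortcuts} now shows that $\Gamma$ is connected. In the tree version, two bridges suffice inside a group, so each of these walks has at most five steps. Each step takes at most $2\lceil\log p\rceil$ edges of $\Gamma$, which proves the depth bound.

\emph{Length of the main edges.}
A group has at least $s$ members and at most $s+O(K)\le2s$ bridges. Each member contains a different light arc of $T$. By Equation~\eqref{eq:bundle}, the bridges of class $t$ therefore have length at most $(1+O(1/K))kt$ per light arc of $T$. Edges of the first kind have length at most $(1+2/K^2)t$ per heavy arc of $T$. They are doubled only when $k\ge2$. By Equation~\eqref{eq:sizes}, the first two kinds have expected total length at most $k(1+O(1/K))$.

\emph{Length of the auxiliary edges.}
Fix a class $t$. Operation (i) is applied at most once to each block, so it discards mass at most $\sigma n_t$. There are at most $2n_t$ bridges, with total use at most $2kn_t$, so operation (iii) discards mass at most $2\sigma n_t$. In particular,
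\begin{equation}\label{eq:discard}
 \text{the discarded mass in class $t$ is at most }K\sigma n_t=K^{-18}n_t.
\end{equation}
All light bundles of a leftover block are discarded. Thus at most $K^{-9}n_t$ leftover blocks have light mass at least $K^{-9}$. A block of smaller light mass is marked with probability less than $K^{-9}$. There are at most $n_t/s=K^{-9}n_t$ groups. The expected number of exit arcs in the class is therefore at most $3K^{-9}n_t$.

Each exit arc has $D$-length at most $K^2t$. By Equation~\eqref{eq:blocks}, the exit arcs of all $O(K^2)$ classes have expected total $D$-length $O(K^{-2})$. The long arcs have total mass $O(K^{-3})$ and $D$-length at most $K$ each, by Equations~\eqref{eq:sizes} and~\eqref{eq:metric}. The other pairs of $F$ contribute at most $2t(a)/K^2$ per arc $a$ of $T$. Hence the total $D$-length of $F$ satisfies $\mathbb E\,D(F)=O(K^{-2})$.

Lemma~\ref{lem:shortcuts} gives $D(F')\le2K\,D(F)$. Since $\ell(g_{uv})\le D(u,v)$, the third kind of edge has expected total length $O(1/K)$. Some choice of $T$ therefore satisfies the required length bound.

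\emph{Load.}
This estimate holds for every $T$. By operation (iii), a light bundle has total use at most $(k/\sigma+2s\cdot64k^2P/\sigma)w_{IJ}$. A heavy bundle has use at most $2\le(2/\mu)w_{IJ}$. Both are at most $Bw_{IJ}$ for some $B=O(K^{30}P)$.

Within one class, the traversals of arcs in the flows $\varphi_{IJ}$ thus give load at most $Bx$. The remaining parts of these flows route, by $g$, a demand of at most $2B$ inside the span of each block. An edge $z$ of $R$ separates a pair inside a span only if that span contains one of the at most two backbone edges separated by $z$. Each backbone edge lies in at most one tail span and one head span. Hence $z$ separates demand at most $8B\le8Bx(z)$, and Theorem~\ref{thm:racke} bounds the resulting load by $8BKx$. Summing over classes gives $O(K^{33}P)x$. The pairs of $F'$, even when doubled, add at most $4K^2x$.
\end{proof}

\section{Bandwidth Guarantees on Arbitrary Networks}\label{sec:upper}
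Recall that $L=(\varepsilon^{-1}\log p)^c$. Since $K=(\varepsilon^{-1}\log p)^{O(1)}$, we can choose $c$ so that $L$ exceeds each factor $K^{O(1)}$ below.

\subsection{Few trees and few rings}
The following multiplicative-weights argument~\cite{young} takes the place of the symmetrization in~\cite{sp}.

\begin{lemma}[Balancing]\label{lem:balance}
Suppose that, for every normalized $\ell$, a given family contains a load $f$ with $\ell(f)\le\kappa$ and $f\le\omega x$. For every integer $m\ge2\omega K^2\ln p$, the family contains loads $f_1,\ldots,f_m$, possibly repeated, whose average is at most $(1+1/K)(\kappa+1/K)x$.
\end{lemma}
\begin{proof}
Put $\eta=1/K$ and start with $\Phi_e=1$ for every edge. At step $i$, choose $f_i$ for the normalized lengths $\ell_e=\Phi_e/(x_e\sum_{e'}\Phi_{e'})$, and multiply $\Phi_e$ by $1+\eta f_i(e)/(\omega x_e)$. The sum of the $\Phi_e$ starts below $p^2$ and grows by a factor of at most $1+\eta\kappa/\omega$ per step. Since $1+\eta r\ge(1+\eta)^r$ for $0\le r\le1$, every edge satisfies
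\[
 \ln(1+\eta)\sum_{i=1}^m\frac{f_i(e)}{\omega x_e}\le2\ln p+\frac{m\eta\kappa}{\omega}.
\]
The claim follows from $\ln(1+\eta)\ge\eta/(1+\eta)$.
\end{proof}

\begin{theorem}[Few trees and rings]\label{thm:trees}
Let $0<\varepsilon<1$, and let $1\le k\le\log p$ and $m\ge Lp^{1/k}$ be integers. If a network has a tree schedule of depth $h$ and congestion $C$, then it has an $m$-tree schedule with $O(\varepsilon^{-1}h\log p)$ rounds and $Q\le(1+\varepsilon)kC$. If $k$ is even, it also has an $m$-ring schedule with $Q\le(1+\varepsilon)kC$. Consequently,
\[
 \rtree(p,m)\le(1+\varepsilon)k,
 \qquad\text{and, for even $k$,}\qquad
 \rring(p,m)\le(1+\varepsilon)k.
\]
\end{theorem}
\begin{proof}
Proposition~\ref{prop:one} and Lemma~\ref{lem:balance} give $m$ routed trees of depth $O(h\log p)$ with average load at most $k(1+O(1/K))x\le(1+\varepsilon/3)kx$. Apply Lemma~\ref{lem:transfer}, and then Lemma~\ref{lem:pipe} with $\varepsilon/3$. For even $k$, use the Hamiltonian paths instead, each rooted at an end. The bounds on the prices follow by applying Lemma~\ref{lem:treesuffice} to schedules whose cost approaches $Q^*(G)$.
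\end{proof}

In particular, taking $k=1$ shows that $p(\varepsilon^{-1}\log p)^{O(1)}$ logical trees attain the optimal bandwidth within a factor $1+\varepsilon$, however many links and switches the network has.

\subsection{Few peers}
An $m$-tree schedule has at most $2m$ peers per node on average, but some nodes may have many more. The same bandwidth guarantee holds with a bound at every node, although we then make no claim about depth.

\begin{theorem}[Few peers]\label{thm:peers}
Let $0<\varepsilon<1$, and let $1\le k\le\log p$ and $m\ge Lp^{1/k}$ be integers. Then $\rpeer(p,m)\le(1+\varepsilon)k$.
\end{theorem}

For $k=1$ the restriction is vacuous. For even $k$, the $K^{O(1)}P$ rings constructed above give each node at most two peers per ring. For odd $k\ge3$, rings cannot suffice, by Theorem~\ref{thm:lower}. This case is proved in Appendix~\ref{app:peers}.

\section{Optimality}\label{sec:lower}
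\subsection{Networks with few short routes}
\begin{lemma}[Short routes]\label{lem:short}
Consider a network with a set $E$ of directed links of unit capacity. Suppose that, for every pair of nodes, some set of at most $b$ undirected links meets all paths of at most $k$ links between them. Take a schedule with at most $mp$ connections and bandwidth cost $Q$. For $j>k$, the transmissions whose routes have at most $k$ or at least $j$ links have total volume at most $(2bmp+|E|/j)\,Q$.
\end{lemma}
\begin{proof}
Every directed link carries at most $Q$ bits in total. Each connection therefore sends at most $2bQ$ bits along routes of at most $k$ links. The total physical volume is at most $|E|Q$, so at most $|E|Q/j$ bits are sent along routes of at least $j$ links.
\end{proof}

The lemma already shows that symmetric schedules may need many trees. If a network without switches is transitive on directed links, the symmetrization of~\cite{sp} gives $Q^*=2N(p-1)/|E|$. Take $j=k+1$, so that the lemma covers all transmissions. On the complete graph, $k=b=1$ shows that $o(p)$ trees lose a factor of at least $2-o(1)$. On the incidence graph of a Desarguesian projective plane, $k=2$ and $b=1$ show that $o(\sqrt p)$ trees lose at least $3-o(1)$. A random construction handles every $k$.

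\begin{theorem}[Lower bound]\label{thm:lower}
Let $0<\varepsilon<1$, and let $k\ge1$ and $1\le m\le p^{1/k}/L$ be integers. There is a network $G$ with $p$ nodes, unit capacities, and no switches on which every schedule with at most $mp$ connections has
\[
 Q\ge(1-\varepsilon)(k+1)\,Q^*(G).
\]
If $k$ is even, every $m$-ring schedule on $G$ has $Q\ge(1-\varepsilon)(k+2)\,Q^*(G)$.
\end{theorem}
\begin{proof}
The hypothesis gives $p\ge L$ and $k\le\log p$. Partition $V$ into $A$ and $Z$, where $|Z|=z=\lceil\varepsilon p/8\rceil\le|A|$. Build a tree $T_0$ from a path that alternates between all vertices of $Z$ and $z-1$ vertices of $A$, attaching the remaining vertices of $A$ evenly to $Z$. Its maximum degree is at most $11/\varepsilon$. Put
\[
 \theta=\frac{176}{\varepsilon^2p},\qquad
 q=\Big\lfloor\frac{p^{1/k}}{4\theta p}\Big\rfloor,\qquad
 r=\lceil2\log p\rceil.
\]
If the constant in $L$ is large enough, then
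\begin{equation}\label{eq:lowerparameters}
 rk\le z/4,\qquad 2z\le\varepsilon(p-1)/2,\qquad 2rkm(k+2)\le\varepsilon q/2.
\end{equation}

Let $G$ be the union of $q$ copies of $T_0$, obtained by independent uniformly random permutations that preserve $A$ and $Z$. Each copy has its own links, so $|E|=2q(p-1)$. Dividing the input equally among the copies and applying Lemma~\ref{lem:pipe} gives $Q^*(G)\le N/q$.

A fixed set of $i\le z/4$ pairs lies in a given copy with probability at most $\theta^i$. Indeed, we may assume that the pairs form a forest. Root its components and reveal the preimages of its vertices, parents first. Each nonroot vertex has at least $z/2$ equally likely preimages, of which at most $11/\varepsilon$ are adjacent to the preimage of its parent.

Fix two nodes. A possible path of $i$ links between them is specified by its interior vertices and the copy containing each link, in at most $p^{i-1}q^i$ ways. The probability that there are $r$ link-disjoint paths of at most $k$ links is therefore at most
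\[
 \Big(\sum_{i=1}^kp^{i-1}(q\theta)^i\Big)^r
 \le\Big(\sum_{i=1}^k4^{-i}p^{i/k-1}\Big)^r\le3^{-r}<p^{-2}.
\]
Choose $G$ so that this happens for no pair. The links of a maximal link-disjoint family of short paths meet every short path. Thus Lemma~\ref{lem:short} applies with $b=rk$.

For a general schedule, take $j=k+1$. The lemma then covers all transmissions, of volume at least $2N(p-1)$. For a ring schedule and even $k$, take $j=k+2$. Since $G$ is bipartite, routes between nodes of $A$ have even length and are covered by the lemma. Every Hamiltonian path on $V$ has at least $p-1-2z$ edges with both ends in $A$. In both cases, Equation~\eqref{eq:lowerparameters} gives
\[
 (1-\varepsilon/2)\,2N(p-1)
 \le\Big(2rkmp+\frac{2q(p-1)}{j}\Big)Q
 \le(1+\varepsilon/2)\frac{2q(p-1)}{j}\,Q.
\]
Hence $Q\ge(1-\varepsilon)jN/q\ge(1-\varepsilon)j\,Q^*(G)$.
\end{proof}

\subsection{The asymptotic price}
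\begin{theorem}[Price of few trees, rings, and peers]\label{thm:price}
Fix $0<\delta<1$ such that $1/\delta$ is not an integer, and let $m=\lfloor p^\delta\rfloor$. Then
\[
 \lim_{p\to\infty}\rtree(p,m)=\lim_{p\to\infty}\rpeer(p,m)=\Big\lceil\frac1\delta\Big\rceil,
 \qquad
 \lim_{p\to\infty}\rring(p,m)=2\Big\lceil\frac1{2\delta}\Big\rceil.
\]
If instead $\log m/\log\log p\to\infty$ and $\log m/\log p\to0$, then each of the three prices is $(1+o(1))\log p/\log m$.
\end{theorem}
\begin{proof}
Take $\varepsilon=1/\log p$, so that $L$ is polylogarithmic. Put $j=\lceil1/\delta\rceil$. For large $p$,
\[
 Lp^{1/j}\le m\le p^{1/(j-1)}/L.
\]
Apply Theorems~\ref{thm:trees} and~\ref{thm:peers} with $k=j$, and Theorem~\ref{thm:lower} with $k=j-1$. This settles trees and peers, and also rings when $j$ is even. When $j$ is odd, Theorem~\ref{thm:lower} gives the lower bound $j+1-o(1)$ for rings, and Theorem~\ref{thm:trees} with $k=j+1$ matches it.

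For the last assertion, use the upper bounds with the least even $k\ge\log p/\log(m/L)$ and the lower bound with $k=\lfloor\log p/\log(mL)\rfloor$.
\end{proof}

\section{Conclusion}
With symmetric capacities, forwarding switches, divisible uncoded data, and multipath routing, the worst-case bandwidth price of a polynomial budget of trees or peers is asymptotically a step function. It falls from $k+1$ to $k$ within a polylogarithmic factor of the budget $p^{1/k}$. For rings, only the even steps remain. The guarantee for trees increases the depth of a given schedule by only a logarithmic factor.

These are worst-case statements, and a particular topology may need far fewer trees. Our results do not determine the price inside the transition windows, or its leading constant for polylogarithmic budgets. Reducing the factor $L$ is the main obstacle to using the construction at practical sizes.

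\appendix

\section{Closed Walks and Bridges}\label{app:bridges}
This appendix proves Lemma~\ref{lem:bridges}. The matrix $M$ is symmetric and nonnegative. Its eigenvalues lie in $[-1,1]$ and include $1$. Thus $\tau_j=\tr M^{2j}$ is nonincreasing in $j$ and at least one.

\subsection{The trace ratios}
By Cauchy--Schwarz, $\tau_j^2\le\tau_{j-1}\tau_{j+1}$. Hence $\gamma_1\ge\gamma_2\ge\cdots\ge1$, and
\[
 \gamma_k^k\le\gamma_1\cdots\gamma_k=n/\tau_k\le n.
\]
The same argument applies to the nonzero eigenvalues alone. This replaces $\tau_0=n$ by $\operatorname{rank}M\le2|A'|$ and leaves $\gamma_j$ unchanged for $j\ge2$. For $k\ge3$, it gives $\gamma_{k-1}^{k-1}\gamma_k\le2|A'|$. This proves (c).

\subsection{Many pairs have bridges}
Define a symmetric probability distribution on ordered pairs of vertices by
\[
 \pi(u,v)=M^j(u,v)^2/\tau_j.
\]
The two diagonal blocks of $M^{2j}$ have equal trace, so $u\in A$ with probability $1/2$.

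For a pair with $\pi(u,v)>0$, choose a walk $u=u_0,u_1,\ldots,u_j=v$ with probability proportional to $\prod_iM(u_{i-1},u_i)$. Its $i$th step goes from $a$ to $b$ with probability
\[
 f_i(a,b)=\frac{M^{i-1}(u,a)\,M(a,b)\,M^{j-i}(b,v)}{M^j(u,v)}.
\]
Define the energy $\mathcal E(u,v)=\sum_{i=1}^j\sum_{(a,b)}f_i(a,b)^2/w_{ab}$, where the inner sum runs over both orientations of all edges. Summing first over $u$ and $v$ gives
\[
 \mathbb E_\pi\mathcal E=\frac1{\tau_j}\sum_{i=1}^j\sum_{(a,b)}
 M^{2i-2}(a,a)\,M^{2j-2i}(b,b)\,\frac{w_{ab}}{d_ad_b}.
\]
Put $q_a=M^{2j-2}(a,a)$, so that $\sum_aq_a=\tau_{j-1}$. For $j\ge2$, Jensen's inequality for the spectral measure of $M^2$ at $a$ gives $M^{2i}(a,a)\le q_a^{i/(j-1)}$ whenever $0\le i\le j-1$. Therefore
\[
 M^{2i-2}(a,a)\,M^{2j-2i}(b,b)\le q_a+q_b,
\]
which also holds for $j=1$. Since $\sum_bw_{ab}/(d_ad_b)\le1/\sigma$, we obtain $\mathbb E_\pi\mathcal E\le2j\gamma/\sigma$.

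Put $\mathcal E_0=8j\gamma/\sigma$. By Markov's inequality, the pairs with $u\in A$ and $\mathcal E(u,v)\le\mathcal E_0$ have probability at least $1/4$. Fix such a pair. Call the $i$th step of its walk bad if it goes from $a$ to $b$ with $f_i(a,b)>2\mathcal E_0w_{ab}$. The expected number of bad steps is at most $\mathcal E(u,v)/(2\mathcal E_0)\le1/2$. Conditioning on the absence of bad steps at most doubles probabilities. Summing over $j$ steps and two orientations, the conditioned walk uses $ab$ at most $8j\mathcal E_0w_{ab}=64j^2\gamma w_{ab}/\sigma$ times in expectation. Thus
\begin{equation}\label{eq:many}
 \pi\{(u,v):u\in A,\ \text{$u$ and $v$ have a $(j,\gamma)$-bridge}\}\ge1/4.
\end{equation}

\subsection{Stars and closed sequences}
We have $M^2(u,u)=\sum_bw_{ub}^2/(d_ud_b)\le\mu/\sigma$. By Cauchy--Schwarz,
\[
 M^j(u,v)^2\le M^2(u,u)\,M^{2j-2}(v,v)\le\mu q_v/\sigma.
\]
Consequently, a set containing at most $s'$ pairs for each second coordinate $v$ has probability at most
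\begin{equation}\label{eq:few}
 s'\mu\gamma/\sigma\le s'/(40s).
\end{equation}
Taking $s'=s$ and comparing with Equation~\eqref{eq:many} proves (a).

Now let $j$ be even. Both ends of the pairs in Equation~\eqref{eq:many} then lie in $A$. Join two distinct vertices of $A$ if they have a bridge. Suppose that this graph has no subgraph of minimum degree at least $4s$. Its vertices can then be ordered so that each has fewer than $4s$ later neighbors. The pairs in Equation~\eqref{eq:many}, including those with $u=v$, are covered by a set satisfying Equation~\eqref{eq:few} with $s'=4s$ and by its mirror image. Their probability is at most $1/5$, a contradiction.

Take a subgraph of minimum degree at least $4s$, and let $B_r$ be its ball of radius $r$ around a fixed vertex. For some $r\le\log n$, we have $|B_{r+1}|\le2|B_r|$. Then $B_{r+1}$ spans at least $2s|B_r|\ge s|B_{r+1}|$ edges. It contains a subgraph of minimum degree at least $s$, and hence a path on $s$ vertices. Joining the ends of this path through the center of the ball gives a closed sequence of at most $s-1+2(r+1)$ bridges. This proves (b).\qed

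\section{Bounding the Number of Peers}\label{app:peers}
This appendix proves Theorem~\ref{thm:peers} for odd $k\ge3$, using the notation of Section~\ref{sec:construction}. A \emph{charge} for a unit flow $f$ is a number $b\ge1$ with $f\le bx$. We first bound the total charge at every node of one routed tree. We then sample edges from many such trees, with probabilities proportional to their charges.

\subsection{A tree with bounded charges}
\begin{proposition}\label{prop:charges}
For every normalized $\ell$, there is a routed tree of length at most $k(1+O(1/K))$ whose flows have charges summing to at most $K^{O(1)}P$ at every node.
\end{proposition}
\begin{proof}
We make three changes to the construction of Section~\ref{sec:steps}.

\emph{Blocks.}
Close head blocks only because of distance, and not because of mass. Equation~\eqref{eq:blocks} remains valid, and the head blocks of a class now have distinct representatives. So do its tail blocks: two with the same first tail would give that node outgoing mass greater than one. In particular, a class has at most $p$ blocks of either type.

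Theorem~\ref{thm:racke} gives $g_{uv}\le Kx$ for every pair. Consider a distribution on walks of at most $k$ bundles that uses each bundle at most $Bw_{IJ}$ times in expectation. The resulting flow in $X$ contains at most $2k$ flows $g$, so it admits the charge $B+2K^2$. Since $\gamma\ge1$ in Lemma~\ref{lem:bridges}, a $(j,\gamma)$-bridge with $j\le k$ admits the charge $66K^2\gamma/\sigma$. Put $b_0=66K^2P/\sigma$.

\emph{Heavy bundles.}
For each tail block containing a heavy arc of $T$, select such an arc whose head is nearest to the root, and keep only its bundle among the heavy bundles of the block. The tail of every heavy arc of $T$ can still reach a node of smaller depth, namely the head of the selected arc. The kept bundles form disjoint stars centered at head blocks. Replace each star by a path on the same blocks, starting at the center and routed within the star. Each bundle is then used at most twice, and $2\le k$. Each block is incident with at most two of these edges, each of charge at most $1/\mu+2K^2$.

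\emph{Groups.}
Run Step 4 in phases, omitting operation (iii). In phase $i$, all active bundles have their head blocks in a set $H_i$. Initially $H_1$ contains all head blocks. After operation (i), form a group from the current active graph as follows.

If $\gamma_{k-1}\le P$, use Lemma~\ref{lem:bridges}(b) with $j=k-1$ and $\gamma=P$. All ends of the bridges are then members of the group. Otherwise, part (c) gives
\[
 1\le\gamma_k\le\gamma^{(i)}:=2|H_i|/P^{k-1}\le P.
\]
In this case use part (a) with $j=k$ and $\gamma=\gamma^{(i)}$. Since $k$ is odd, the common end of the bridges is a head block. If its total charge in this phase now exceeds $b_0$, put it in $H_{i+1}$ and suspend its active bundles until the next phase. In both cases, retire all active and suspended bundles at the members of the group. A phase ends when no active bundle remains.

There is at most one bridge of the second type per tail block. The total charge of head blocks in phase $i$ is therefore at most
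\[
 p\cdot\frac{66K^2\gamma^{(i)}}{\sigma}=\frac{2p}{P^k}\,b_0|H_i|\le\frac{b_0|H_i|}{2}.
\]
Hence $|H_{i+1}|\le|H_i|/2$, and there are at most $K$ phases. A head block receives charge at most $(s+1)b_0$ per phase. A tail block is an end of bridges only in its own group, which has at most $2s$ bridges of charge at most $b_0$.

Operation (i) is applied at most once per block and phase, so Equation~\eqref{eq:discard} still holds. Every light bundle of a leftover block is eventually discarded. Groups are disjoint, have at least $s$ members, and are connected by at most $s+O(K)$ bridges of at most $k$ bundles. Thus the connectivity and length arguments of Proposition~\ref{prop:one} apply. A node lies in at most $2K$ pairs of $F'$, each of charge $K$, and represents at most two blocks in each of the $O(K^2)$ classes. Any spanning tree of $\Gamma$ has the required properties.
\end{proof}

\subsection{Sampling the connections}
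The trees of Proposition~\ref{prop:charges} have load at most $pK^{O(1)}Px$. Lemma~\ref{lem:balance} gives $m'\le p^2K^{O(1)}$ of them with average load at most $\kappa x$, where $1\le\kappa\le k(1+O(1/K))$. Treat their edges as distinct items of weight $1/m'$. Independently keep an item of charge $b$ with probability $\min\{1,K^4b/m'\}$, and divide its weight by this probability.

An item that is not kept with certainty receives weight $1/(K^4b)\le K^{-4}$ when kept, and contributes load at most $K^{-4}x$. Chernoff bounds give the following estimates.
\begin{enumerate}
\item The weighted load on a given edge $e$ exceeds $(1+1/K)\kappa x_e$ with probability at most $e^{-K^2/3}$.
\item The expected number of kept items at a given node is at most $K^{O(1)}P$, and we may take this bound to be at least $K^2$. The number exceeds twice the bound with probability at most $e^{-K^2/3}$.
\item If the original weight between the parts of a partition of $V$ is $w$, the new weight is less than $(1-1/K)w$ with probability at most $e^{-K^2w/2}$.
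\end{enumerate}
A partition into $r\ge2$ parts has $w\ge r-1$. If $i\le w<i+1$, one of the $m'$ trees has at most $i$ edges between parts. The partition is determined by this tree, these edges, and the assignment of the at most $i+1$ remaining components to parts. There are therefore at most $m'p^{2i+1}=e^{O(Ki)}$ such partitions. Since $K\ge\log p$ and $K$ is sufficiently large, a union bound shows that, with positive probability, none of the three failures occurs for any edge, node, or partition.

Divide the new weights by $1-1/K$. Every partition into $r$ parts now has crossing weight at least $r-1$. By~\cite{tutte,nashwilliams}, the weights dominate the marginals of a distribution on spanning trees made of kept items. This distribution has expected load at most $k(1+O(1/K))x$, and its trees together give each node at most $K^{O(1)}P\le Lp^{1/k}$ peers. Lemmas~\ref{lem:transfer}, \ref{lem:pipe}, and~\ref{lem:treesuffice} complete the proof of Theorem~\ref{thm:peers}.\qed

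\end{document}
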